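# Asymptotically optimal reorientation strategies for navigation with costly information

Claude

*Autonomous unpublished manuscript*

## Abstract

An animal that holds a course pays both to learn its heading and to correct it. We consider a planar walker with a diffusing heading, which loses a scaled distance $z$ per turn and $\lambda$ per nat of mutual information between the disturbance and its turns. Its speed is optimized over all causal strategies, with unrestricted sensing and free memory. When information is free, the known optimum is a threshold rule, with turns of order $z^{1/4}$ and a speed loss of order $z^{1/2}$ for small $z$. We prove that these laws fail for every fixed $\lambda>0$. As $z\to0$, over horizons of at least $1/z$, optimal turns are of order $z^{1/8}$, and the speed falls below the continuous-steering limit by an explicit constant times $z^{3/4}$. A randomized strategy with one memory variable attains this constant. All strategies that attain it have the same limiting rescaled statistics, independent of $\lambda$: Poisson turn times and non-Gaussian, serially dependent turn angles. In the opposite limit, $\lambda\to0$ at fixed $0<z<2$ and over long horizons, information acts as a surcharge $\lambda\log(1/\lambda)$ on each turn of the threshold rule.

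## 1. Introduction

Keeping a straight course through a noisy environment requires measurement and action, and neither is free. A ball-rolling dung beetle interrupts its progress to take a bearing before setting off again [1], and the chemotactic speed of *E. coli* is limited by the rate at which it gathers information [2]. How often a navigator should turn, and by how much, depends on both expenses.

The cost of action was studied by Peleg and Mahadevan [3] and by Mori and Mahadevan [4]. In the model of [4], a walker with a diffusing heading pays a fixed cost $z$ to return to its preferred direction. It should do so when the heading reaches a threshold, which is of order $z^{1/4}$ for small $z$, and this rule outperforms resetting at Poisson times. The exponent persists in their models of partial and noisy observation. Similar threshold laws are classical in economics [5] and event-triggered control [6]. Although [4] is motivated by finite cognitive capacity, an exact reset uses an infinite amount of information.

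The cost of information has mostly been studied separately. Betancourt et al. [7] found the best memoryless steering law at a given information rate, in terms of Mathieu functions. They also examined a time penalty for memoryless tumbling. Leighton et al. [8] showed that no protocol with memory improves on this steering law, which turns infinitely often. Olsen, Tarama and Löwen [9] bounded the speed of renewal strategies using the Cramér–Rao inequality.

Outside navigation, Guo and Kostina [10] solved a bit-constrained tracking problem in which the timing of messages is free. Woodford [11] combined a fixed cost with an information cost in a pricing model where each review reveals the state exactly and memory is costly. Poisson timing appears there in the limit of very expensive information.

Here we charge the walker of [4] for its turns and for all the information they use, and optimize over all causal strategies. For cheap turns at any fixed price of information, we determine the optimal speed with its sharp correction and construct a strategy that attains it (Theorem 1). We then show that the limiting statistics of the turns are the same for all such strategies (Theorem 2). The threshold rule is recovered in the opposite limit of cheap information (Theorem 3). Complete proofs are given in the Appendices.

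## 2. Mathematical model

An agent moves in the plane at speed $v_0$. Its heading $\theta$, measured from the preferred direction, has rotational diffusion constant $D$. Each turn costs a distance $x_c$, as in [4], and each nat of information costs a distance $x_I$. For example, an agent that stops to process information at rate $R$ has $x_I\approx v_0/R$. We use units with $D=v_0=1$, which leaves the parameters
$$z=x_cD/v_0,\qquad \lambda=x_ID/v_0 .$$

Angles are taken modulo $2\pi$ and represented in $(-\pi,\pi]$. The heading is
$$\theta_t=X_t-Y_t,\qquad X_t=X_0+\sqrt2\,B_t ,\tag{2.1}$$
where $X_0$ is uniform and $B$ is a standard Brownian motion. A *strategy* is a right-continuous, piecewise constant process $Y$ with $Y_0=0$. We require $X$ and $Y$ to be adapted to a filtration in which $B$ is a Brownian motion. The agent may thus randomize and use the entire past, but it cannot anticipate the noise.

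Let $N_T$ be the number of jumps of $Y$ up to time $T$, and let
$$\mathcal I_T=I\big(X_{[0,T]};Y_{[0,T]}\big)$$
be the mutual information between the disturbance and the turns. It includes the information carried by their timing. By the data-processing inequality, any sensory signal from which the turns are computed carries at least this much information about $X$. We maximize the net speed
$$v=\frac1T\left(\mathbb E\int_0^T\cos\theta_t\,dt-z\,\mathbb EN_T-\lambda\,\mathcal I_T\right),\tag{2.2}$$
and write $v^*$ for its supremum over all strategies. We may assume that $\mathbb EN_T$ and $\mathcal I_T$ are finite.

| Symbol | Description |
|---|---|
| $z,\ \lambda$ | Scaled costs of a turn and of a nat |
| $q_t$ | Belief: the law of $\theta_t$ given the turns up to time $t$ |
| $v_s,\ p$ | Net speed and heading density of optimal continuous steering |
| $\nu,\ b$ | Asymptotically optimal turning rate and scale of the turn angle |
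| $\xi$ | Memory variable |
| $\theta_a$ | Threshold angle of [4] |

*Table 1. Main symbols.*

We write $q(\varphi)=\int\varphi\,dq$. Primes on functions denote angular derivatives, and $P_s=e^{s\partial_\theta^2}$ is the heat semigroup. The symbol $\overline{\mathbb E}$ denotes an expectation averaged over $t\in[0,T]$.

## 3. Analysis of the model and results

### 3.1 Information framework

The Fisher information of a density $q$, and its Fisher information relative to a positive density $p$, are
$$F(q)=4\int\big((\sqrt q)'\big)^2,\qquad F(q|p)=4\int p\,\big((\sqrt{q/p})'\big)^2 .$$
We set $F(q)=\infty$ unless $q$ has a density with $\sqrt q\in H^1$.

**Lemma 1.** *Every strategy satisfies $\mathcal I_T/T\ge\overline{\mathbb E}F(q_t)$.*

This is a version of the entropy bound of [8], with the belief in place of the stationary law. Related entropy balances are familiar in filtering theory [12]. Appendix A gives a proof.

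Let $v_s$ be the largest eigenvalue of the periodic Mathieu problem
$$4\lambda u''+u\cos\theta=v_s\,u .\tag{3.1}$$
Take $u>0$ with $\int u^2=1$, and put $p=u^2$. This density is smooth, even and positive. Integration by parts gives $q(\cos)-\lambda F(q)=v_s-\lambda F(q|p)$, so Lemma 1 implies
$$v_s-v\ \ge\ \lambda\,\overline{\mathbb E}F(q_t|p)+z\,\mathbb EN_T/T .\tag{3.2}$$

The value $v_s$ is the steering optimum of [7,8]. By (3.2), a good strategy must keep its belief close to $p$ while turning as rarely as possible. The constant that governs this compromise is
$$K=\min_{\kappa\in\mathbb R}\int p\left[\left(\frac{p'''-\kappa p'}{p}\right)'\right]^2d\theta .\tag{3.3}$$
It depends only on $\lambda$ and is positive (Appendix A). From now on $\kappa$ is the minimizer, and $w=(p'''-\kappa p')/p$.

### 3.2 Optimal strategy for cheap turns

Define
$$\nu=\left(\frac{\lambda K}{162\,z}\right)^{1/4},\qquad b=\sqrt{2/\nu},\qquad\text{so that}\qquad \frac{\lambda Kb^6}{324}=4z\nu .\tag{3.4}$$

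**Theorem 1.** *Fix $\lambda>0$. As $z\to0$, uniformly in $T\ge1/z$,*
$$v^*=v_s-\frac43\left(\frac{\lambda K}{162}\right)^{1/4}z^{3/4}+o(z^{3/4}).\tag{3.5}$$
*The strategy (3.6)–(3.8) below has $v\ge v_s-\tfrac43z\nu-O(z^{7/8})$.*

The strategy stores one real number $\xi$, initially zero. Between turns it decays according to $\dot\xi=-6\nu\xi$. Put
$$\xi_\pm=\pm\sqrt{1+\xi^2},\qquad \pi_\pm=\frac12\Big(1+\frac{\xi}{\xi_\pm}\Big),\qquad \Delta_\pm=\xi_\pm-\xi,\qquad y_\pm=b\Delta_\pm+\frac{\kappa b^3}{18}(6\xi-\Delta_\pm).\tag{3.6}$$
Fix a smooth cutoff $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$, and let
$$p_\xi=p+\chi(b\xi)\left[\frac{b^3\xi}{18}(p'''-\kappa p')+\frac{b^4\xi^2}{72}p^{(4)}+b^5\Big(\frac{\xi^3}{270}-\frac{\xi}{324}\Big)p^{(5)}-\frac{b^5\kappa\xi}{36}p'''\right].\tag{3.7}$$
The correction has zero integral and is $O(b^2)$ uniformly in $\xi$, so $p_\xi$ is a positive density for small $z$. The agent makes the transitions
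$$(\theta,\xi)\to(\theta-y_\pm,\ \xi_\pm)\quad\text{at rates}\quad\nu\pi_\pm\rho_\pm,\qquad \rho_\pm=\frac{p_{\xi_\pm}(\theta-y_\pm)}{p_\xi(\theta)} .\tag{3.8}$$

Rates given by a ratio of densities also appear in the time-reversal protocol of [8]. The new ingredient is the memory $\xi$.

The exponent can be understood as follows. Turns of size $b$ at rate $2/b^2$ offset diffusion to second order, but they leave a fourth-order error in the evolution of the belief. This error is cancelled if each turn also skews the belief by an amount of order $b^3$. The variable $\xi$ records the skew, and the asymmetry of later turns removes it. By (3.2) the skew costs order $b^6\propto\nu^{-3}$, and balancing this against $z\nu$ gives the scaling in (3.5).

Appendix B evaluates the strategy, and Appendix C shows that none does better. For comparison, every strategy that turns periodically loses at least a constant times $z^{2/3}$ (end of Appendix C).

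### 3.3 Statistics of optimal reorientations

In the rescaled time $\tau=\nu t$, consider the Markov process with generator
$$\mathcal Gg(\xi)=-6\xi\,\partial_\xi g+\sum_\pm\pi_\pm\big[g(\xi_\pm)-g(\xi)\big].\tag{3.9}$$
Let $Z_\tau$ be the sum of its jumps in $(0,\tau]$ and $\Pi_\tau$ their number, so that $\Pi$ is a Poisson process of rate one. The process (3.9) has a unique stationary law (Appendix D). Under this law, $\xi$ is symmetric and $\xi^2$ is distributed as $\sum_ie^{-12\tau_i}$, where the $\tau_i$ are unit-rate Poisson points on $(0,\infty)$. In particular, $\mathbb E\xi^2=1/12$.

**Theorem 2.** *Fix $\lambda>0$ and let $z\to0$ with $T\ge1/z$. Take any strategies with $v=v^*-o(z^{3/4})$, continued without turns after time $T$. Let $U$ be independent and uniform on $[0,T]$. Then $\mathbb EN_T/(\nu T)\to1$, and*
$$\Big(b^{-1}\big(Y_{U+\tau/\nu}-Y_U\big),\ N_{U+\tau/\nu}-N_U\Big)_{\tau\ge0}\ \longrightarrow\ (Z_\tau,\Pi_\tau)_{\tau\ge0}$$
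*in finite-dimensional distributions, where $\xi$ is stationary.*

Optimality therefore forces Poisson timing in the limit, even though the agent has a perfect clock and free memory. The turns are partial corrections. Their size $b\propto z^{1/8}$ tends to zero, while the spread of the heading remains that of $p$.

The numbers $\Delta_\pm$ are the roots of $\Delta^2+2\xi\Delta-1=0$. Writing $\langle\cdot\rangle$ for the average with weights $\pi_\pm$, we obtain
$$\langle\Delta\rangle=0,\quad\langle\Delta^2\rangle=1,\quad\langle\Delta^3\rangle=-2\xi,\quad\langle\Delta^4\rangle=1+4\xi^2,\quad\langle\Delta^5\rangle=-4\xi-8\xi^3 .\tag{3.10}$$
In the stationary sequence of jumps, the turn angles thus have kurtosis $4/3$. Successive angles are uncorrelated but dependent. Indeed, the mean decay factor of $\xi$ between jumps is $1/7$, which gives $\mathbb E[\Delta_n\Delta_{n+1}^3]=-2/7$.

### 3.4 Cheap information

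For $0<z<2$, the threshold $\theta_a\in(0,\pi)$ and the speed $V(z)$ found in [4] are given by
$$\tfrac12\theta_a\sin\theta_a+\cos\theta_a=1-z,\qquad V(z)=\frac{\sin\theta_a}{\theta_a}.\tag{3.11}$$
The function $V$ is smooth, and $dV/dz=-2/\theta_a^2$.

**Theorem 3.** *Fix $0<z<2$. As $\lambda\to0$, uniformly in $T\ge1/\lambda$,*
$$v^*=V\big(z+\lambda\log(1/\lambda)\big)+O(\lambda)=V(z)-\frac{2}{\theta_a^2}\,\lambda\log\frac1\lambda+O(\lambda).$$
*This accuracy is attained by a threshold rule that inspects the heading at intervals of length $\lambda$.*

The proof is in Appendix E.

## 4. Discussion

Charging a navigator for information changes its best strategy when turns are cheap. Exact resets at a threshold give way to small, randomly timed corrections that are coordinated by a fading memory. For an agent in this regime, the results suggest three tests.

1. As $x_c\to0$ with the other parameters fixed, the mean time between turns scales as $x_c^{1/4}$ and the turn angle as $x_c^{1/8}$. The threshold rule gives $x_c^{1/2}$ and $x_c^{1/4}$.
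2. The limiting waiting times are exponential, whereas the threshold rule has a non-monotonic first-passage density [4].
3. The limiting turn angles have kurtosis $4/3$ and normalized serial moment $-2/7$. Neither number contains an adjustable parameter.

The ratio $z/\lambda=x_c/x_I$ does not involve $D$. Theorems 1 and 2 therefore concern turns that are cheap compared with information, and this regime is not reached by reducing the noise alone. We have not determined the optimum when the two costs are comparable.

The model also assumes free memory, exact execution of turns, and a sensor that can distinguish left from right. It would be interesting to know which of the three signatures survive when these assumptions are relaxed, or for swimmers in three dimensions.

## Appendix A. Preliminaries

In Appendices A–D, the positive constants $c,C$ may depend on $\lambda$ and on fixed test functions, but not on $z$ or $T$. We use jointly measurable versions of the beliefs. Note that $1/T\le z=O(b^8)$ in Theorems 1 and 2.

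**Proof of Lemma 1.** Write $X^t,Y^t$ for the paths up to time $t$, and $H$ for relative entropy with respect to the uniform law. Since $X_t$ is uniform, $I(X_t;Y^t)=\mathbb EH(q_t)$. Set
$$W_t=I(X^t;Y^t\mid X_t)=\mathcal I_t-\mathbb EH(q_t)\in[0,\mathcal I_T].$$
The increments of $X$ after time $t$ are independent of $(X^t,Y^t)$. Hence
$$W_{t+s}\ \ge\ I(X^{t+s};Y^t\mid X_{t+s})=\mathcal I_t-\mathbb EH(P_sq_t)\ \ge\ W_t+s\,\mathbb EF(P_sq_t).$$
The last step uses de Bruijn's identity $\partial_sH(P_sq)=-F(P_sq)$ and the fact that $F(P_sq)$ decreases with $s$. Integration over $t\in[0,T-s]$ gives $\int_0^{T-s}\mathbb EF(P_sq_t)\,dt\le\mathcal I_T$. Now let $s\to0$, using Fatou's lemma and the lower semicontinuity of $F$. ∎

**A Poincaré inequality.** For any smooth density $\tilde p\ge c$,
$$\|q-\tilde p\|_1^2\le C\,F(q|\tilde p).\tag{A.1}$$
Indeed, $g=\sqrt{q/\tilde p}$ takes the value $1$ somewhere, so $\|q-\tilde p\|_1\le2\sup|g-1|\le2\int|g'|$.

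**The Fourier coefficients of $p$ are positive.** At fixed norm, $u$ maximizes
$$\operatorname{Re}\sum_n\hat u_n\overline{\hat u_{n+1}}-4\lambda\sum_nn^2|\hat u_n|^2 .$$
Replacing $\hat u_n$ by $|\hat u_n|$ cannot decrease this expression. The top eigenvalue is simple, so $\hat u_n\ge0$. The recurrence $2(v_s+4\lambda n^2)\hat u_n=\hat u_{n-1}+\hat u_{n+1}$ shows that if one coefficient vanishes, all do. Thus $\hat u_n>0$, and hence $\hat p_n>0$, for every $n$.

**The constant $K$ is positive.** If $K=0$, the odd function $w$ is constant and therefore zero. Then $(n^2+\kappa)\hat p_n=0$ for both $n=1$ and $n=2$, which is impossible.

## Appendix B. The speed of the proposed strategy

The total rate in (3.8) is at most $C\nu$, and $\xi_t^2=\sum_{t_i\le t}e^{-12\nu(t-t_i)}$, where the $t_i$ are the transition times. By comparison with a Poisson process, every moment of $\xi_t$ is bounded uniformly in $t$ and small $z$. We write $O_\xi(b^n)$ for a quantity bounded by $Cb^n(1+|\xi|)^C$.

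**Step 1: an approximate filtering equation.** Define $\varepsilon(\theta,\xi)$ by
$$-\frac{\varepsilon p_\xi}{\nu}=-6\xi\,\partial_\xi p_\xi+\big\langle p_{\xi_\pm}(\theta-y_\pm)\big\rangle-p_\xi-\frac{b^2}2p_\xi'' .\tag{B.1}$$
Integration over $\theta$ gives $p_\xi(\varepsilon)=0$. We claim that $\varepsilon=O_\xi(b^4)$.

If $|b\xi|\ge1/2$, the right side of (B.1) is bounded, so it is $O(b^6\xi^6)$, as required.

If $|b\xi|<1/2$, all cutoffs equal one. Put $k=-\partial_\theta$ and $\zeta=\kappa(6\xi-\Delta)/18$. Then $y=b\Delta+b^3\zeta$ and $p_\xi=(1+b^3\psi_3+b^4\psi_4+b^5\psi_5)p$, where
$$\psi_3=-\frac{\xi(k^3-\kappa k)}{18},\qquad\psi_4=\frac{\xi^2k^4}{72},\qquad\psi_5=\frac{\kappa\xi k^3}{36}+\Big(\frac\xi{324}-\frac{\xi^3}{270}\Big)k^5 .$$
Expand the shift $e^{yk}$ in (B.1) by Taylor's formula, with remainder $O_\xi(b^6)$. The terms through order $b^2$ cancel by (3.10). With each $\psi_j$ inside an average evaluated at $\xi_\pm$, the next three coefficients are
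$$\begin{aligned}
b^3:\quad&\mathcal G\psi_3+k\langle\zeta\rangle+\tfrac16k^3\langle\Delta^3\rangle=\mathcal G\psi_3-\tfrac13\xi(k^3-\kappa k),\\
b^4:\quad&\mathcal G\psi_4+k\langle\Delta\psi_3\rangle+k^2\langle\Delta\zeta\rangle+\tfrac1{24}k^4\langle\Delta^4\rangle=\mathcal G\psi_4+\tfrac1{72}(12\xi^2-1)k^4,\\
b^5:\quad&\mathcal G\psi_5+k\langle\Delta\psi_4\rangle+\tfrac12k^2\big(\langle\Delta^2\psi_3\rangle-\psi_3\big)+\tfrac12k^3\langle\Delta^2\zeta\rangle+\tfrac1{120}k^5\langle\Delta^5\rangle\\
&\qquad=\mathcal G\psi_5+\tfrac16\kappa\xi k^3+\big(\tfrac1{45}\xi-\tfrac1{15}\xi^3\big)k^5 .
\end{aligned}$$
All three vanish, because $\mathcal G\xi=-6\xi$, $\mathcal G\xi^2=1-12\xi^2$ and $\mathcal G\xi^3=\xi-18\xi^3$. This proves the claim.

**Step 2: the true belief is close to $p_\xi$.** We use relative entropy, as in the theory of filter stability [13]. Let $S$ be the record of the transition times and signs, which determines $Y$ and $\xi$. In this appendix, $q_t$ denotes the law of $\theta_t$ given $S$ up to time $t$. It is smooth and positive.

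Put $\Lambda=\nu\langle\rho_\pm\rangle$. By Bayes' rule and (B.1), between transitions
$$\partial_tq=q''-\big(\Lambda-q(\Lambda)\big)q,\qquad\partial_tp_\xi=p_\xi''-(\Lambda-\nu+\varepsilon)p_\xi .$$
Thus $H=\int q\log(q/p_\xi)$ has derivative
$$-F(q|p_\xi)-\int\Lambda q\log(q/p_\xi)+q(\Lambda)H+q(\Lambda)-\nu+q(\varepsilon).$$
Given the record, transitions occur at rates $\nu\pi_\pm q(\rho_\pm)$. Up to a common rotation, they replace $q$ by $q\rho_\pm/q(\rho_\pm)$ and $p_\xi$ by $p_\xi\rho_\pm$. Adding their contribution, the total drift of $H$ is
$$-F(q|p_\xi)+q(\varepsilon)-\nu\big\langle q(\rho_\pm)\log q(\rho_\pm)-q(\rho_\pm)+1\big\rangle\ \le\ -F(q|p_\xi)+q(\varepsilon).$$

Let $\bar e^2=\overline{\mathbb E}\|q_t-p_{\xi_t}\|_1^2$. We have $H\ge0$, $H_0=O(1)$ and $p_\xi(\varepsilon)=0$. Together with (A.1), these give $\bar e^2\le C(1/T+b^4\bar e)$, so that
$$\bar e=O(b^4).\tag{B.2}$$
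Since $p_\xi(\rho_\pm)=1$, the mean transition rate is $\nu(1+O(b^4))$. Since $\xi^2$ increases by one at each transition and decays at rate $12\nu$, it follows that $\overline{\mathbb E}\xi^2=1/12+O(b^4)$.

**Step 3: information and speed.** Let $\mathbb Q$ be the law of $S$ under the rates $\nu\pi_\pm$. Then $\mathcal I_T\le I(X;S)$, which is at most the relative entropy of the law of $(X,S)$ with respect to $\mathrm{Law}(X)\otimes\mathbb Q$. The likelihood formula for point processes therefore gives
$$\mathcal I_T/T\le\overline{\mathbb E}\,\ell,\qquad\ell=\nu\langle\rho_\pm\log\rho_\pm-\rho_\pm+1\rangle .$$
Let $\mathcal L$ be the generator of $(\theta,\xi)$, and put $g=\log p_\xi$. Equation (B.1) yields
$$\ell=\mathcal Lg-2g''-g'^2+\varepsilon .$$
Put $r=\log(p_\xi/p)$. By (3.1),
$$\cos\theta-\lambda\ell=v_s-\lambda\mathcal Lg+\lambda A,\qquad A=2r''+2\frac{p'}pr'+r'^2-\varepsilon .$$

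Since $g$ is bounded, $\overline{\mathbb E}\mathcal Lg=O(1/T)$. Integration by parts gives $p_\xi(A)=-p_\xi(r'^2)$. Moreover $r=b^3\xi w/18+O_\xi(b^4)$, and this expansion may be differentiated twice in $\theta$. In particular $A=O_\xi(b^3)$. By (B.2), replacing $q_t$ with $p_{\xi_t}$ changes $\overline{\mathbb E}A$ by $O(b^7)$. Hence
$$\lambda\overline{\mathbb E}A=-\frac{\lambda Kb^6}{324}\,\overline{\mathbb E}\xi^2+O(b^7)=-\frac{z\nu}3+O(b^7).$$
Subtracting the cost of the turns gives $v\ge v_s-\tfrac43z\nu-O(b^7)$. ∎

## Appendix C. No strategy does better

Take any sequence of strategies with $z\to0$, $T\ge1/z$ and $(v_s-v)/(z\nu)\to L<\infty$. To complete Theorem 1, we must show that $L\ge4/3$. We pass to a stationary limit of the rescaled dynamics, in the spirit of [14], and complete a square there.

Continue each strategy without turns after time $T$. By (3.2), we may assume that $\mathbb EN_T/(\nu T)\to\gamma\le L$.

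**Step 1: test functions.** For smooth $\varphi$, put
$$m_t(\varphi)=q_t(\varphi)-p(\varphi),\qquad e_t=\|q_t-p\|_1,\qquad G_\varphi(y)=\int\varphi(\theta+y)\,p(\theta)\,d\theta .$$
Since all $\hat p_n$ are nonzero, every trigonometric polynomial is of the form $G_\varphi$. Choose $\Phi$ with $G_\Phi(y)=(1-\cos y)^2$, and define
$$\varphi_0=-3\Phi',\qquad\varphi_*=-\frac{18}K\,\frac{(pw')'}p .$$

Both $G_{\varphi_0}$ and $G_{\varphi_*}$ are odd and equal to $-3y^3+O(y^4)$. For $\varphi_0$ this is immediate. For $\varphi_*$, parity shows that $G_{\varphi_*}$ is odd, and
$$G_{\varphi_*}^{(j)}(0)=(-1)^j\frac{18}K\int pw'\,\big(p^{(j)}/p\big)' .$$
This vanishes for $j=1$ by the minimality of $\kappa$, and it equals $-18$ for $j=3$.

Integration by parts also gives $m_t(\varphi_*)=(18/K)\int pw'(q_t/p)'$. By the Cauchy–Schwarz inequality,
$$m_t(\varphi_*)^2\le\frac{324}{K^2}\,q_t(w'^2)\,F(q_t|p)\le\frac{324}K(1+Ce_t)\,F(q_t|p).\tag{C.1}$$

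**Step 2: moment identities.** Let $\delta=Y_{t+s}-Y_t\in(-\pi,\pi]$, and let $\mathbb E_t$ denote conditioning on the turns up to time $t$. Since $\theta_{t+s}+\delta=\theta_t+X_{t+s}-X_t$,
$$\mathbb E_t\big[G_\varphi(\delta)+m_{t+s}(\varphi(\cdot+\delta))\big]=P_sG_\varphi(0)+m_t(P_s\varphi).\tag{C.2}$$
Taylor expansion gives
$$\mathbb E_t\big[G_\varphi(\delta)+m_{t+s}(\varphi)-m_t(\varphi)+\delta\,m_{t+s}(\varphi')\big]=P_sG_\varphi(0)+O\big(\mathbb E_t[\delta^2e_{t+s}]+se_t\big).\tag{C.3}$$

Fix $\tau\ge0$ and $h>0$, on which the constants in this step may depend. Take $t=U+\tau/\nu$ and $s=h/\nu=hb^2/2$, where $U$ is independent and uniform on $[0,T]$. Include $U$ in the conditioning.

The laws of $t$ and $t+s$ differ from that of $U$ by $O(1/(\nu T))=O(b^{10})$ in total variation. Therefore $\mathbb E[m_{t+s}(\varphi)-m_t(\varphi)]=O(b^{10})$. By (3.2) and (A.1), $e_t$ and $e_{t+s}$ are also $O(b^3)$ in $L^2$.

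Apply (C.3) to $\Phi$, for which $P_sG_\Phi(0)=3s^2+O(s^3)$. With $M=\mathbb E\delta^4$,
$$\mathbb E(1-\cos\delta)^2=3s^2+\tfrac13\mathbb E\big[\delta\,m_{t+s}(\varphi_0)\big]+O\big(M^{1/2}b^3+b^5\big).\tag{C.4}$$
The left side is at least $cM$, and the middle term on the right is $O(M^{1/4}b^3)$. Hence $M=O(b^4)$, and the error in (C.4) is $O(b^5)$.

Next apply (C.3) with $G_\varphi=\sin$, with $G_\varphi=2(1-\cos)$, and with $\varphi\in\{\varphi_0,\varphi_*\}$. With errors measured in $L^1$, these choices give respectively
$$\mathbb E_t\delta=O(b^3),\qquad\mathbb E_t\delta^2=hb^2+O(b^3),\qquad\mathbb E_t\big[m_{t+s}(\varphi)-m_t(\varphi)-3\delta^3\big]=O(b^4).\tag{C.5}$$

**Step 3: the limit.** For dyadic $\tau\ge0$, consider
$$b^{-3}m_{U+\tau/\nu}(\varphi_*),\qquad b^{-3}m_{U+\tau/\nu}(\varphi_0),\qquad b^{-1}\big(Y_{U+\tau/\nu}-Y_U\big).$$
These are bounded in $L^2$, $L^2$ and $L^4$, respectively. Along a subsequence they converge jointly in law to a process $(\xi_\tau,\xi^0_\tau,Z_\tau)$, with natural filtration $\mathcal F_\tau$. The law of $(\xi_\tau,\xi_\tau^0)$ does not depend on $\tau$.

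Since $e_U\to0$ in probability, (3.2), (3.4), (C.1) and Fatou's lemma give
$$4\,\mathbb E\xi_\tau^2+\gamma\le L .\tag{C.6}$$

For dyadic $\tau$ and $h$, write $\xi=\xi_\tau$, $\tilde\xi=\xi_{\tau+h}$ and $y=Z_{\tau+h}-Z_\tau$. The variable $y$ is the limit of $\delta/b$. Test (C.5) against bounded continuous functions of finitely many variables with index at most $\tau$. The moment bounds provide uniform integrability, so
$$\mathbb E[y|\mathcal F_\tau]=0,\qquad\mathbb E[y^2|\mathcal F_\tau]=h,\qquad\mathbb E[\tilde\xi-\xi|\mathcal F_\tau]=3\,\mathbb E[y^3|\mathcal F_\tau].\tag{C.7}$$

The last identity also holds for $\xi^0$. Thus $\xi_\tau-\xi^0_\tau$ is a martingale with constant second moment, and its increments vanish.

Now multiply (C.4) by $4/b^4$. The rescaled product on its right is bounded in $L^{4/3}$, so its expectation converges. We also have $\mathbb E[y\xi^0_{\tau+h}]=\mathbb E[y(\tilde\xi-\xi)]$. Fatou's lemma on the left then gives
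$$\mathbb Ey^4\le3h^2+\tfrac43\,\mathbb E[y(\tilde\xi-\xi)].\tag{C.8}$$
Finally, $\delta\ne0$ requires a turn in $(t,t+s]$, so
$$\mathbb P(y\ne0)\le\gamma h .\tag{C.9}$$

**Step 4: a sum of squares.** Put
$$Q=(y^2+2\xi y-1)\mathbf 1_{y\ne0},\qquad d=\tilde\xi-\xi-y .$$
The product $\xi y^3$ is integrable, because $\mathbb E\xi^2y^2=h\,\mathbb E\xi^2$ and $\mathbb Ey^4$ are finite. Stationarity and (C.7) give
$$\mathbb E(\tilde\xi-\xi)^2=-2\,\mathbb E[\xi(\tilde\xi-\xi)]=-6\,\mathbb E\xi y^3 .$$
Using (C.7)–(C.9), we find
$$\mathbb EQ^2\le\mathbb Ey^4+4\,\mathbb E\xi y^3+4h\,\mathbb E\xi^2-2h+\gamma h,$$
$$\mathbb Ed^2\le-6\,\mathbb E\xi y^3-\tfrac32\mathbb Ey^4+\tfrac92h^2+h .$$
Add two thirds of the second inequality to the first:
$$0\le\mathbb EQ^2+\tfrac23\mathbb Ed^2\le h\big(4\,\mathbb E\xi^2+\gamma-\tfrac43\big)+3h^2 .\tag{C.10}$$
Dividing by $h$ and letting $h\to0$ gives $4\,\mathbb E\xi^2+\gamma\ge4/3$. By (C.6), $L\ge4/3$. Together with Appendix B, this proves Theorem 1. ∎

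**Periodic turning.** Suppose the turns occur exactly at the positive multiples of a period $t_0$, and take $s=\min(t_0,1)/2$. For a fixed fraction of the times $t\in[0,T-s]$, we then have $\delta=0$ surely. At those times, (C.2) with $G_\varphi=1-\cos$ gives $\mathbb Ee_t+\mathbb Ee_{t+s}\ge cs$. By (3.2) and (A.1), $v_s-v\ge cs^2+z(1/t_0-1/T)$. This is at least a constant times $z^{2/3}$ for small $z$.

## Appendix D. Proof of Theorem 2

**The stationary law.** For the process (3.9) started at $\xi_0$,
$$\xi_\tau^2=\xi_0^2e^{-12\tau}+\sum_{\tau_i\le\tau}e^{-12(\tau-\tau_i)} .$$
Given the jump times, $|\xi_\tau|$ is determined and $\xi_\tau$ has mean $\xi_0e^{-6\tau}$. Hence $|\mathbb Eg(\xi_\tau)|\le C|\xi_0|e^{-6\tau}$ for odd Lipschitz $g$. From every starting point, the process therefore converges in law to the symmetric distribution of §3.3, which is its unique stationary law.

**The generator of a limit.** For the strategies in Theorem 2, $L=4/3$. Take any subsequential limit from Appendix C. By (C.6) and (C.10),
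$$4\,\mathbb E\xi^2+\gamma=\tfrac43,\qquad\mathbb EQ^2+\tfrac23\mathbb Ed^2\le3h^2 .$$
By (C.7), (C.9) and the Cauchy–Schwarz inequality, $\mathbb E|Q|$, $\mathbb E|yQ|$ and $\mathbb E|yd|$ are all $O(h^{3/2})$.

Let $g\in C_b^2(\mathbb R^2)$, write $Z=Z_\tau$, and put
$$G(y)=g(\xi+y,Z+y)-g(\xi,Z),\qquad\mathcal Ag=-6\xi\,\partial_\xi g+\langle G(\Delta)\rangle .$$
The operator $\mathcal A$ generates the process (3.9) together with the sum of its jumps.

Interpolate $G$ linearly at the two roots $\Delta_\pm$ of $y^2+2\xi y-1$. Since $\langle\Delta\rangle=0$ and $G(0)=0$,
$$G(y)=\langle G(\Delta)\rangle\mathbf 1_{y\ne0}+\beta y+O(|Q|),$$
where $\beta$ is bounded and $\mathcal F_\tau$-measurable. Taylor's formula gives
$$g(\tilde\xi,Z+y)-g(\xi+y,Z+y)=d\,\partial_\xi g(\xi,Z)+O(d^2+|yd|).$$
From (C.7) and the definition of $Q$,
$$\mathbb P(y\ne0|\mathcal F_\tau)=h-\mathbb E[Q|\mathcal F_\tau],\qquad\mathbb E[d|\mathcal F_\tau]=-6\xi h+3\,\mathbb E[yQ|\mathcal F_\tau].$$
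Combining these relations, for $h\le1$ we obtain, in $L^1$,
$$\mathbb E[g(\xi_{\tau+h},Z_{\tau+h})|\mathcal F_\tau]=(g+h\mathcal Ag)(\xi_\tau,Z_\tau)+O\big(\|g\|_{C^2}h^{3/2}\big).\tag{D.1}$$

**Identification of the limit.** Let $S_\sigma$ be the semigroup of $\mathcal A$. The linear flow is a contraction on $C_b^2$. The jump operator is bounded on $C_b^2$, because $\pi_\pm$, $\xi_\pm$ and $\Delta_\pm$ have bounded first and second derivatives. Expanding in the number of jumps shows that $S_\sigma$ is bounded on $C_b^2$, locally uniformly in $\sigma$. The same expansion gives
$$|S_hg-g-h\mathcal Ag|\le C\|g\|_{C^2}\,h^2(1+\xi^2).$$

For dyadic $\sigma$, apply (D.1) successively to the functions $S_{\sigma-nh}g$, $1\le n\le\sigma/h$. The total error is $O(h^{1/2})$. Letting $h\to0$, we find
$$\mathbb E[g(\xi_{\tau+\sigma},Z_{\tau+\sigma})|\mathcal F_\tau]=S_\sigma g(\xi_\tau,Z_\tau).$$
Every subsequential limit is thus the stated Markov process at dyadic times, with $\xi$ stationary. In particular $\mathbb E\xi^2=1/12$, and so $\gamma=1$.

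**The number of turns.** Divide a dyadic interval $(0,\tau]$ into cells of length $h$. Let $M_h$ be the sum over the cells of $\min(1,|y|/h)$, where $y$ is the rescaled increment of $Y$ in the cell. Then $M_h$ is a bounded continuous function of these increments, and it is at most the number of turns.

For the limiting process, $M_h\to\Pi_\tau$ in $L^1$ as $h\to0$. The mean number of turns is at most $\tau+o(1)$, since $\gamma=1$. Consequently
$$\lim_{h\to0}\ \limsup_{z\to0}\ \mathbb E\big|N_{U+\tau/\nu}-N_U-M_h\big|=0 .$$
This proves joint convergence at dyadic times. It extends to all times because a window of rescaled length $h$ contains a turn with probability at most $h+o(1)$. ∎

## Appendix E. Proof of Theorem 3

Let $\tilde z$ range over a small compact neighbourhood of $z$ in $(0,2)$. All constants below are uniform in $\tilde z$. Write $a=\theta_a(\tilde z)$ and $V=V(\tilde z)$, and let $\theta^-$ and $\theta^+$ be the headings just before and after a turn.

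**Step 1: the regret of a strategy.** Use the cost-to-go of [4], namely $j(\theta)=1-\cos\theta-V\theta^2/2$ for $|\theta|\le a$ and $j=\tilde z$ otherwise. This function is $C^1$ and piecewise $C^2$. For any strategy, Itô's formula gives
$$\mathbb E\int_0^T\cos\theta_t\,dt-\tilde z\,\mathbb EN_T=VT-R+O(1),\tag{E.1}$$
where
$$R=\mathbb E\int_0^T(V-\cos\theta_t)\mathbf 1_{|\theta_t|\ge a}\,dt+\mathbb E\sum_{\rm turns}\big[j(\theta^+)+\tilde z-j(\theta^-)\big].$$
We have $j'>0$ on $(0,a)$, $j''(0)=1-V>0$ and $j''(a-)=\cos a-V<0$. Hence $cR_0\le R\le CR_0$, where
$$R_0=\mathbb E\int_0^T\mathbf 1_{|\theta_t|\ge a}\,dt+\mathbb E\sum_{\rm turns}\big[(\theta^+)^2+(a-|\theta^-|)_+^2\big].$$

**Step 2: a sampled threshold rule.** Take $\tilde z=z+\lambda\log(1/\lambda)$. At the times $\lambda,2\lambda,\dots$, subtract $a\lfloor|\theta|/a\rfloor\operatorname{sign}\theta$ from the heading.

The decisions lie in a finite alphabet. Code them with probability $\lambda$ for each nonzero symbol. Since $\mathcal I_T$ is at most their entropy,
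$$\mathcal I_T\le\mathbb EN_T\log(1/\lambda)+CT .$$

After each inspection, $|\theta|<a$. Suppose $|\theta|$ reaches $a$ before the next inspection. By the strong Markov property, a turn then follows with probability at least $1/3$ for small $\lambda$. The expected contribution of that interval to $R_0$ is at most $3\lambda$. Thus $R_0\le C\lambda\,\mathbb EN_T+C$.

Equation (E.1) now gives first $\mathbb EN_T\le CT$, and then $v\ge V(\tilde z)-C\lambda$.

**Step 3: a lower bound on the information.** We claim that every strategy satisfies, for small $\epsilon>0$,
$$\mathcal I_T\ge\big(2\log(1/\epsilon)-C\big)\mathbb EN_T-CR_0/\epsilon^2-CT-C\log(1/\epsilon).\tag{E.2}$$

Let $\eta$ be a smooth cutoff with values in $[0,1]$, equal to $1$ for $|\theta|\le a/4$ and to $0$ for $|\theta|\ge a/2$. For $s\ge0$, define
$$f(\theta,s)=\eta(\theta)\,\frac{e^{-\theta^2/(4(s+\epsilon^2))}}{\sqrt{s+\epsilon^2}}+\begin{cases}a^2-\theta^2+2a\epsilon,&|\theta|\le a,\\[2pt] a\epsilon+\dfrac a\epsilon\,(a+\epsilon-|\theta|)_+^2,&|\theta|>a.\end{cases}$$
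This function is $C^1$ and piecewise $C^2$ in $\theta$, with $c\epsilon\le f\le C/\epsilon$. The Gaussian solves the heat equation. Where $\eta$ varies, the Gaussian and its derivative are bounded, and $f\ge c$. Therefore
$$f''-\partial_sf\le\big(C+2\epsilon^{-2}\mathbf 1_{|\theta|\ge a}\big)f .\tag{E.3}$$

The function $\Psi=\log f$ satisfies
$$\Psi(\theta,0)\ge\log\frac1\epsilon-C-\frac{\theta^2}{\epsilon^2},\qquad\Psi(\theta,s)\le\log\epsilon+C+\frac{(a-|\theta|)_+^2}{\epsilon^2}.\tag{E.4}$$
The first bound follows from the Gaussian term when $|\theta|\le a/4$, and from $f\ge c\epsilon$ otherwise. The second follows from $f\le2a(\epsilon+(a-|\theta|)_+)$ when $|\theta|\ge a/2$, and from $f\le C/\epsilon$ otherwise.

Completing a square gives $F(q)\ge q(-2\Psi''-\Psi'^2)$. Evaluate $\Psi$ at the time $s_t$ since the last turn, or since the start if there has been none. This time is determined by the past turns, so Lemma 1 and (E.3) imply
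$$\mathcal I_T\ge-\mathbb E\int_0^T(\Psi''+\partial_s\Psi)(\theta_t,s_t)\,dt-CT-2R_0/\epsilon^2 .$$
By Itô's formula, the first term on the right equals
$$\mathbb E\sum_{\rm turns}\big[\Psi(\theta^+,0)-\Psi(\theta^-,s^-)\big]+O\big(\log(1/\epsilon)\big).$$
Now (E.4) proves (E.2).

**Step 4: the matching bound.** Put $\epsilon^2=M\lambda$, with the constant $M$ so large that $CR_0/M\le R$. With the constant $C$ of (E.2), choose
$$\tilde z=z+\lambda\big(2\log(1/\epsilon)-C\big)=z+\lambda\log(1/\lambda)+O(\lambda).$$
Substituting (E.1) and (E.2) into (2.2) gives $v\le V(\tilde z)+O(\lambda)$ for every strategy. Together with Step 2, this proves Theorem 3. ∎
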